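\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\overline{\Delta}_{\max}}
\newcommand{\perr}[2]{P^{\mathrm{err}}_{\nu,#1}(#2)}
\newcommand{\LI}{\mathrm{LIGAI}}
\newcommand{\AP}{\mathrm{APGAI}}

\title{An Anytime Algorithm with the Minimax Error Rate\\ for Good Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good arm identification (GAI) asks for one arm whose mean exceeds a threshold, or for the statement that there is none. Jourdan, Delahaye-Duriez and R\'eda bounded the probability of error of their anytime algorithm APGAI by roughly $\exp(-t/(cH_1))$, where $H_1$ is the sum of the inverse squared gaps to the threshold. They asked whether the complexity can be made inversely proportional to the number $m$ of good arms. We show that the optimal worst-case complexity is $(2+o(1))H_1\log^2(m)/m$, whatever the total number of arms. First, we give an anytime algorithm that knows neither $m$ nor the gaps and attains this order for all $m$ at once, with a leading constant as close to $2$ as desired. Second, we prove a matching lower bound, valid even for algorithms that know the budget, $m$ and the bound on $H_1$. Finally, we compute the exact error exponent of APGAI on every Gaussian instance. Its worst-case complexity is $(2+2/m)H_1$, so no analysis of APGAI could give the optimal rate.
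\end{abstract}

\section{Introduction}

In a pure exploration bandit problem, a learner samples unknown distributions, called arms, in order to answer a question about their means. A fixed-budget learner knows in advance when its answer will be requested. An \emph{anytime} learner does not, so its probability of error has to be small at every time. This is the relevant requirement when an experiment may be cut short or prolonged for external reasons.

In good arm identification (GAI), any arm with mean above a given threshold is a correct answer. The problem should therefore become easier as good arms become more numerous. The main theorem of Jourdan, Delahaye-Duriez and R\'eda \cite{JDR}, which is the reference anytime guarantee for GAI, does not reflect this: each additional good arm makes its complexity larger. Those authors conjecture that their algorithm does better than their bound when good arms exist \cite[Section 3]{JDR}, and they ask for a complexity inversely proportional to the number of good arms \cite[Appendix I.4]{JDR}. This paper settles both points.

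\subsection{Problem Statement}

There are $K\ge2$ arms. Arm $a$ has a $1$-sub-Gaussian distribution $\nu_a$ with mean $\mu_a$. Subtracting the threshold $\theta$ from all observations, we take $\theta=0$. As in \cite{JDR}, all gaps $\Delta_a:=|\mu_a|$ are positive. An arm is \emph{good} if $\mu_a>0$ and \emph{bad} otherwise. We write $m$ for the number of good arms, and
\[
H_1:=\sum_a\Delta_a^{-2},\qquad \Dmin:=\min_a\Delta_a,\qquad \Dmax:=\max_{a\text{ good}}\Delta_a .
\]

\textit{Identification algorithm.}
In each round $t$, an algorithm $\fA$ pulls one arm and then recommends an arm or $\emptyset$. The recommendation is correct if it is a good arm, or if it is $\emptyset$ and $m=0$. Let $\perr{\fA}{t}$ be the probability that it is wrong. Following \cite[Table 2]{JDR}, the \emph{error rate} of $\fA$ on $\nu$ is
\[
C(\fA,\nu):=\limsup_{t\to\infty}\frac{t}{\log(1/\perr{\fA}{t})},
\]
so that smaller is better. The same definition applies to a sequence of fixed-budget algorithms, one for each $t$.

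\textit{Notation.}
Logarithms are natural unless a base is shown, and Gaussian instances have unit variance. With ordered means $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, let $H_2$ be the maximum of $r(\mu_{(1)}-\mu_{(r)})^{-2}$ over the ranks $r$ with $\mu_{(r)}<\mu_{(1)}$, or $0$ if there is none. For $\eps>0$, define
\begin{equation}\label{eq:counts}
m_\eps:=|\{a:\mu_a\ge\eps\}|,\qquad k_\eps:=\sum_a u_a,\qquad u_a:=\frac{\eps^2}{\max\{\eps,-\mu_a\}^2}\in(0,1].
\end{equation}
Thus $k_\eps$ is a soft count of the arms that cannot be discarded at precision $\eps$, and $m_\eps\le m\le k_\eps\le K$.

\subsection{Contributions}

We introduce LIGAI (Section~\ref{sec:algo}), an anytime algorithm whose only tuning constant is an integer $Q$ that does not depend on the instance. First, we prove a finite-time bound on its probability of error in which the complexity $4H_1$ of \cite{JDR} is replaced by
\[
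\Big(\frac{2Q}{Q-13}\log^2m+c_Q\Big)\frac{H_1}{m}
\]
(Theorem~\ref{thm:main}). The factor multiplying $H_1$ does not depend on $K$. Second, we show that neither the order $\log^2(m)/m$ nor the limiting constant $2$ can be improved (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). Third, we find the exact error rate of APGAI (Theorem~\ref{thm:apgai}). This confirms the conjecture of \cite{JDR}, lowers their constant $18$ to $4$, and shows that APGAI is not minimax optimal. Finally, up to a factor depending only on $Q$, LIGAI matches every anytime rate in Table~\ref{tab} on every instance (Corollary~\ref{cor:all}).

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Algorithm & $m=0$ & $m\ge1$\\
\midrule
APGAI \cite{JDR} & $18H_1$ & $4H_1$\\
Uniform sampling \cite{JDR} & $2K\Dmin^{-2}$ & $4K\Dmax^{-2}$\\
DSR-G, DSH-G \cite{JDR} & $O(\Dmin^{-2}\log K)$ & $O\big((H_2+\max_{a\text{ good}}\Delta_a^{-2})\log K\big)$\\
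\midrule
APGAI [Theorem~\ref{thm:apgai}] & $2\Lambda\le4H_1$ & $2\Lambda\le 2H_1/m+2\Dmin^{-2}$\\
LIGAI [Theorem~\ref{thm:main}] & $2Q^3\Dmin^{-2}$ & $\big(\frac{2Q}{Q-13}\log^2m+c_Q\big)H_1/m$\\
\midrule
Worst-case lower bound [Theorem~\ref{thm:lower}] & -- & $(2-o(1))H_1\log^2(m)/m$\\
\bottomrule
\end{tabular}
\caption{Bounds on the error rate $C(\fA,\nu)$. DSR-G and DSH-G are the anytime GAI versions of Successive Rejects and Sequential Halving. The quantity $\Lambda$ is defined in \eqref{eq:Lambda}.}
\label{tab}
\end{table}

\subsection{Related Works}

Most work on GAI concerns the fixed-confidence setting \cite{Kano,DK,KJ}. Li and Cheung \cite{LC} recently determined the expected sample complexity with several good arms up to polylogarithmic factors in $K$ and the gaps. A bound on an expected stopping time does not by itself give an exponentially small probability of error at a deterministic time. With a fixed budget, Degenne \cite{Deg} proved a lower bound linear in $K$ on instances with one good arm. Zhao et al.\ \cite{Zhao} and de Heide et al.\ \cite{dH} obtained error bounds that improve with the number of near-optimal or optimal arms. Their target is defined relative to the best arm, and their exponents lose logarithmic factors in the number of arms or in the budget.

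Li et al.\ \cite{HTG} study a neighbouring fixed-budget objective: to end with an arm whose \emph{posterior} probability of being good is high, whether or not it is good. One of their complexities is $K/\sum_a(\mu_a)_+^2$. When $K=m+1$, this is at most $2H_1/m$ by the Cauchy--Schwarz inequality. Theorem~\ref{thm:lower} therefore shows that it cannot be attained in GAI, even up to a constant factor.

The closest work in technique concerns infinitely many arms. Grossman and Moshkovitz \cite{GM} search for a biased coin with rejection thresholds that decrease linearly in the logarithm of the sample size. Gong and Sellke \cite{GS} proved that the optimal failure probability in that model is $\exp(-(c+o(1))T/\log^2T)$ for a budget $T$, and they identified $c$. Their lower bound makes the arms deteriorate slowly as they are sampled. We borrow both ideas. The algorithms of \cite{GM,GS} are given the budget and the accuracy, and they draw arms from a reservoir with a fixed fraction of good ones. Here the time, the scale of the means and the number of good arms are all unknown, and the good arms may be hidden among arbitrarily many bad arms with unequal gaps.

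\section{Anytime Sampling Rule with a Logarithmic Index}\label{sec:algo}

\textit{Notation.}
LIGAI (\textbf{L}ogarithmic \textbf{I}ndex \textbf{GAI}) is built from \emph{runs}. Each run uses only its own observations, and $N_a$ and $\hat\mu_a$ denote the count and the empirical mean of arm $a$ in the current run. Fix an integer $Q\ge14$, let $I:=\lceil\log_2K\rceil$, and set
\[
\pi_i:=\frac1{6(i+1)^{3/2}}+\frac12\mathbf 1\{i=I\}\qquad(0\le i\le I),\qquad\text{so that }\sum_i\pi_i\le1 .
\]
We use two known algorithms as subroutines. APGAI \cite{JDR} pulls each arm once and then always pulls an arm maximizing $\sqrt{N_a}\,\hat\mu_a$, an index that goes back to \cite{Loc,Tab}. It recommends that arm if its index is positive, and $\emptyset$ otherwise. Successive Rejects \cite{ABM} with budget $n$ proceeds for $j=K,\dots,2$. It brings the $j$ active arms to $\lceil(n-K)/(j\,\overline{\log}K)\rceil$ observations each and removes the empirically worst one, where $\overline{\log}K:=\frac12+\sum_{r=2}^K\frac1r$.

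\textit{Sampling rule.}
Time is divided into epochs. An epoch that starts after $u$ rounds has \emph{size} $n:=1+\lfloor u/Q^2\rfloor$ and lasts exactly $Qn$ rounds. It has four steps, with ties broken arbitrarily.
\begin{enumerate}
\item \emph{Screening.} For each $i\le I$ with $s_i:=\lfloor\pi_in/2^{i+3}\rfloor\ge1$, make the following run. Among the arms with $N_a<s_i$, pull one that maximizes $\sqrt{N_a}\,\hat\mu_a$, read as $0$ when $N_a=0$. Repeat until $2^{i+3}s_i$ pulls have been made or no such arm remains. Each arm that reached $s_i$ observations is \emph{nominated with size} $s_i$.
\item \emph{Two more nominations.} If $n>K$, run APGAI for $n$ rounds and Successive Rejects with budget $n$. An arm returned by either is nominated with size $n$.
\item \emph{Selection.} In a new run, pull each nominated arm $s(a)$ times, where $s(a)$ is its largest nomination size. The \emph{leader} is a nominated arm that maximizes the index
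\begin{equation}\label{eq:index}
\frac{\hat\mu_a}{\phi(N_a)},\qquad\text{where}\quad\phi(N):=Q^2+\sum_{r=N}^{n-1}\frac1r .
\end{equation}
Keep pulling the current leader, and stop as soon as the current leader has $n$ observations or $(Q-6)n$ such pulls have been made.
\item \emph{Outcome.} The final leader is \emph{accepted} if it has $n$ observations and a positive empirical mean. The arm returned by APGAI, if any, is the \emph{reserve} of the epoch if its empirical mean in Step 3 is positive.
\end{enumerate}
If nothing is nominated, there is no accepted arm and no reserve. Step 1 uses at most $n$ rounds, Step 2 at most $2n$, and $\sum_as(a)\le3n$. The steps therefore fit in $Qn$ rounds. Any rounds left over are spent arbitrarily.

\textit{Recommendation rule.}
At time $t$, an epoch is \emph{recent} if it started after at least $t/Q$ rounds and has ended. LIGAI recommends the latest arm accepted in a recent epoch. Failing that, it recommends the reserve of the last recent epoch. Failing that too, it recommends $\emptyset$.

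\textit{Differences to APGAI.}
APGAI can spend almost all its time on a single arm close to the threshold. The caps $s_i$ prevent this. Trying all widths $2^i$, as in bracketing methods \cite{KJ}, removes the need to know $m$. The main difference is the index \eqref{eq:index}. Since $\phi$ decreases, an arm whose empirical mean stays constant and positive never loses the lead. To lose it after $d$ pulls at index level $x$ or higher, its observations must drift downwards. This has probability at most $e^{-x^2d/2}$, \emph{whatever the mean of the arm}. Many wasted pulls are thus exponentially unlikely, however they are spread over the arms.

\section{Anytime Guarantees on the Probability of Error}

Theorem~\ref{thm:main} is our main result. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
For each integer $Q\ge14$ there is a constant $c_Q$, depending only on $Q$, such that the following holds for all $K\ge2$ and all $1$-sub-Gaussian instances with $\Dmin>0$.

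\textup{(a)} If $m\ge1$, then for all $t\ge96\,Q^3K\log_2^{3/2}(8m)$,
\[
\perr{\LI}{t}\le4Q^2K\,t^{2Q^2m}\exp\left(-\frac{m\,t}{\big(\frac{2Q}{Q-13}\log^2m+c_Q\big)H_1}\right).
\]

\textup{(b)} For all $m\ge0$ and $t\ge Q^3K$, with $n_t>t/Q^3$ the deterministic size of the last recent epoch,
\[
\perr{\LI}{t}\le Q^2\sum_a\exp\Big(-\frac{t\Delta_a^2}{2Q^3}\Big)+\mathbf 1\{m\ge1\}\,\perr{\AP}{n_t}.
\]
\end{theorem}

Part (a) multiplies the exponent of \cite{JDR} by a factor of order $m/\log^2(2m)$. Because of its polynomial prefactor, it becomes informative once $t/\log t$ exceeds a multiple of $H_1\log^2(2m)$. Part (b) covers the instances with no good arm. It also shows that LIGAI inherits any finite-time guarantee of APGAI, up to a constant rescaling of time and an additive term at most $Q^2Ke^{-t/(2Q^3H_1)}$.

\textit{Proof sketch.}
For $\eps^2$ slightly below $m/H_1$, a constant fraction of the good arms have mean at least $\eps$, while $k_\eps\le2m$. The screening run of width about $k_\eps$ nominates one of these arms with size about $n/m$, up to logarithmic factors. The index of that arm then stays above $x\approx\eps/\log m$. As long as it does, each round that passes without an acceptance costs a factor of about $e^{-x^2/2}$ in probability. The resulting rate is $2/x^2\approx2H_1\log^2(m)/m$.

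\subsection{Lower Bound with Dependence on the Number of Good Arms}

The factor $\log^2m$ is not caused by the unknown time or by the unknown $m$. The next theorem, proved in Appendix~\ref{app:lower}, allows the algorithm to know both.

\begin{theorem}\label{thm:lower}
There are numbers $\beta_m>0$ and $M_m$, depending only on $m$ and with $\beta_m\sim2\log^2(m)/m$ as $m\to\infty$, such that the following holds. For all $K>m\ge1$ and $H>0$, there is a family $\cF$ of at most $M_m$ Gaussian instances, each with exactly $m$ good arms and $H_1\le H$, such that for every budget $T$ and every algorithm $\fA$,
\[
\max_{\nu\in\cF}\perr{\fA}{T}\ge\exp\left(-\Big(\sqrt{T/(\beta_mH)}+\sqrt{\log(2M_m)}\Big)^2\right).
\]
\end{theorem}

Let $R_{K,m}(\fA)$ be the supremum of $C(\fA,\nu)/H_1$ over the instances with $K$ arms, $m$ of which are good.

\begin{corollary}\label{cor:minimax}
Uniformly over $K>m\ge1$, we have $\inf_{\fA}R_{K,m}(\fA)=\Theta(\log^2(2m)/m)$, and
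\[
\inf_{\fA}R_{K,m}(\fA)=(2+o(1))\frac{\log^2m}{m}\qquad\text{as }m\to\infty .
\]
This holds whether the infimum is over anytime algorithms or over sequences of fixed-budget algorithms.
\end{corollary}

\begin{proof}
The family $\cF$ is finite and does not depend on $T$. Hence one of its members satisfies the bound of Theorem~\ref{thm:lower} for infinitely many $T$, which gives $R_{K,m}(\fA)\ge\beta_m$. For the upper bound, apply Theorem~\ref{thm:main}(a), then let $m\to\infty$ and finally $Q\to\infty$.
\end{proof}

In particular, no algorithm has a rate $O(H_1/m)$ on all instances. Knowing the budget does not change the leading term, which agrees with a conjecture in \cite[Section 3.1]{JDR}.

\subsection{Benchmark: Other Anytime GAI Algorithms}

\textit{The exact rate of APGAI.}
Let $\cW$ be the set of good arms if $m\ge1$. If $m=0$, let $\cW$ consist of one arm with the largest gap. Put $w:=|\cW|=\max\{m,1\}$, $h_a:=\Delta_a^{-2}$ and
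\begin{equation}\label{eq:Lambda}
\Lambda:=\inf\Big\{\lambda>\Dmin^{-2}:\ \sum_{b\notin\cW}\frac{h_b}{\lambda-h_b}\le w\Big\},\qquad\text{so that}\quad\Dmin^{-2}\le\Lambda\le\Dmin^{-2}+\frac{H_1}{w}.
\end{equation}

\begin{theorem}\label{thm:apgai}
Every $1$-sub-Gaussian instance with $\Dmin>0$ satisfies $C(\AP,\nu)\le2\Lambda$. Equality holds for every such Gaussian instance.
\end{theorem}

The proof is in Appendix~\ref{app:apgai}. When all gaps are equal, the rate is $2H_1/w$, so APGAI does benefit from several good arms. On the other hand, \eqref{eq:Lambda} gives $\Lambda\ge(1+1/w)h_b$ for every $b\notin\cW$. Letting the gap of one bad arm tend to zero, we obtain
\[
R_{K,m}(\AP)=2+2/m\qquad(K>m\ge1).
\]

\textit{Comparison on each instance.}
The minimax guarantee of LIGAI costs at most a constant factor on any instance, relative to the anytime rates of Table~\ref{tab}. The proof is in Appendix~\ref{app:cor}.

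\begin{corollary}\label{cor:all}
If $m=0$, then $C(\LI,\nu)\le2Q^3\Dmin^{-2}$. If $m\ge1$, then up to a factor depending only on $Q$, the rate $C(\LI,\nu)$ is at most each of
\[
\Lambda,\qquad K\Dmax^{-2},\qquad\Dmax^{-2}+H_2\log K,\qquad
\inf_{0<\eps\le\Dmax}\frac1{\eps^2}\Big(\frac{k_\eps}{m_\eps}\log^{3/2}(2k_\eps)+\log^2(2k_\eps)\Big).
\]
\end{corollary}

The gain can be large against all the earlier bounds at once. Take $m-1\ge1$ good arms with gap $1$, one good arm with gap $m^{-1/2}$, and $K-m$ bad arms with gap $\sqrt K$. Then $H_1\le2m$, and each of the first four rows of Table~\ref{tab} is of order at least $m$. The rate of LIGAI is $O(\log^2m)$.

\section{Perspectives}

We have determined the minimax error rate of anytime and fixed-budget GAI in terms of $H_1$ and $m$, including its leading constant. The result has three limitations. The optimality is worst-case over instances with given $H_1$ and $m$, and not instance-wise. The constant $2$ is approached as $Q$ grows, and we do not exhibit a single algorithm that attains it. Finally, $c_Q$ and the prefactor in Theorem~\ref{thm:main}(a) are large, and we make no claim about empirical performance. A version of the index \eqref{eq:index} that keeps all its observations might reduce these constants.

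\appendix

\section{Outline}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:all}. Appendix~\ref{app:apgai} proves Theorem~\ref{thm:apgai}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. They rely on three elementary lemmas collected in Appendix~\ref{app:tech}.

Throughout, each run has its own infinite i.i.d.\ sequence of observations for each arm, which we call a \emph{stack}. All stacks are independent. Within a run, $S_{a,r}$ is the sum of the first $r$ entries of the stack of arm $a$, and $Z_{a,r}:=S_{a,r}/\sqrt r$, with $Z_{a,0}:=0$. We use two standard facts. A linear form in the entries with coefficient vector $c$ exceeds its mean by $y\ge0$ with probability at most $\exp(-y^2/(2\|c\|_2^2))$. A standard exponential variable $E$ satisfies
\begin{equation}\label{eq:exp}
\bE\,e^{uE/2}=(1-u/2)^{-1}\le2^u\qquad(0\le u\le1),
\end{equation}
by convexity of $u\mapsto-\log(1-u/2)$.

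\section{Analysis of LIGAI: Proof of Theorem~\ref{thm:main}}\label{app:upper}

\textit{Proof strategy.}
Consider an epoch of size $n$, and let $y_{a,r}$ be the mean of the first $r$ entries of the Step 3 stack of arm $a$. For $x>0$, an \emph{$x$-witness} is a nominated arm $a$ such that $y_{a,r}\ge x\phi(r)$ for all $s(a)\le r\le n$. Lemma~\ref{lem:select} shows that an epoch with a witness is likely to accept a good arm. Lemma~\ref{lem:screen} shows that screening is likely to supply a witness. Lemma~\ref{lem:epochs} combines the recent epochs.

\subsection{Selection}

\begin{lemma}\label{lem:select}
Let $0<x\le\eps/2$. In an epoch of size $n$,
\begin{align*}
\bP(\text{there is an $x$-witness and a bad arm is accepted})&\le Ke^{-nQ^4x^2/2},\\
\bP(\text{there is an $x$-witness and no arm is accepted})&\le(n+1)^{k_\eps}e^{-(Q-7)nx^2/2}.
\end{align*}
\end{lemma}

\begin{proof}
If there is a witness, the index of the leader is always at least $x$. An accepted arm $b$ then has $y_{b,n}\ge x\phi(n)=Q^2x$. A union bound over the bad arms gives the first inequality.

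For the second, condition on Steps 1 and 2, which fix the nominated arms and their sizes. For a nominated arm $a$ with $s=s(a)$, let
\[
W_a(d):=\sum_{r=s}^{s+d-1}r\,(y_{a,r}-y_{a,r+1}).
\]
Let $D_a$ be the largest $d\in\{0,\dots,n-s\}$ such that $W_a(d)\ge xd$ and $y_{a,r}>0$ for all $s\le r<s+d$. The value $d=0$ always qualifies. The variables $D_a$ are independent.

\emph{Failure forces $\sum_aD_a$ to be large.} Suppose that there is a witness and no acceptance. The leader always has a positive empirical mean, so all $(Q-6)n$ pulls were made. At most $n$ of them went to the final leader. Let $\ell\ge x$ be the smallest index of the leader during the run. Consider any other arm $a$ that received $d\ge1$ of these pulls, and put $N=s+d$. By Lemma~\ref{lem:level},
\[
y_{a,r}\ge\ell\phi(r)>0\quad(s\le r<N),\qquad y_{a,N}\le\ell\phi(N).
\]
By \eqref{eq:parts}, $W_a(d)$ is increasing in $y_{a,s},\dots,y_{a,N-1}$ and decreasing in $y_{a,N}$. Since $\phi(r)-\phi(r+1)=1/r$, it follows that
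\[
W_a(d)\ge\ell\sum_{r=s}^{N-1}r\,(\phi(r)-\phi(r+1))=\ell d\ge xd .
\]
Hence $d\le D_a$, and therefore $\sum_aD_a\ge(Q-7)n$.

\emph{Exponential moments.} Lemma~\ref{lem:contrast} gives $\bP(D_a=d)\le e^{-x^2d/2}$, whatever $\mu_a$ is. Thus $\bE e^{x^2D_a/2}\le n$. If $\mu_a<-\eps$, we also have, for $1\le d\le n-s$,
\[
\bP(D_a\ge d)\le\bP(y_{a,s+d-1}>0)\le e^{-d\Delta_a^2/2}.
\]
In that case $D_a$ is stochastically dominated by $2E/\Delta_a^2$. As $x^2/\Delta_a^2\le u_a/2$, \eqref{eq:exp} gives $\bE e^{x^2D_a/2}\le2^{u_a}$. The arms with $\mu_a\ge-\eps$ have $u_a=1$, so in all cases $\bE e^{x^2D_a/2}\le(n+1)^{u_a}$. Markov's inequality applied to $\exp(x^2\sum_aD_a/2)$ completes the proof.
\end{proof}

\subsection{Screening}

Define $B_i:=2^{i+4}/\pi_i$ and $\Phi_i:=Q^2+1+\log B_i$.

\begin{lemma}\label{lem:screen}
Let $\eps>0$ and $i\le I$ satisfy $m_\eps\ge1$ and $2^i\ge k_\eps$. Put $x:=(1-1/Q)\eps/\Phi_i$. An epoch of size $n\ge16K/\pi_i$ has no $x$-witness with probability at most
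\[
2(n+1)^{k_\eps}\exp\Big(-\frac{m_\eps\eps^2n}{2Q^2B_i}\Big).
\]
\end{lemma}

\begin{proof}
Write $k=k_\eps$ and $s=s_i$. Since $2^i<2K$, we have $\pi_in/2^{i+3}\ge1$, so $s\ge1$ and $s\ge n/B_i$. The budget $b:=2^{i+3}s$ of screening run $i$ thus satisfies $b\ge8ks$ and $b\ge\pi_in/2\ge8K$. On the stacks of this run, define
\[
L:=\eps\sqrt s,\qquad\tau_a:=\min\big\{s,\ \inf\{r\ge1:Z_{a,r}<-L\}\big\}.
\]

\emph{If $\sum_a\tau_a\le b$, every arm with $\tau_a=s$ is nominated with size $s$.} Suppose that such an arm $a$ ends with fewer than $s$ observations. It was then available throughout the run, with index at least $-L$. So the run made $b$ pulls, each on an arm with index at least $-L$. No arm $c$ can then receive more than $\tau_c$ pulls, and $a$ received fewer than $\tau_a$. This gives $b<\sum_c\tau_c$, a contradiction.

\emph{The sum is small.} If $\mu_a\ge-\eps$, then $\tau_a\le s=su_a$. If $\mu_a<-\eps$, then for every integer $r\ge0$,
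\[
\bP(\tau_a-1\ge r)\le\bP(Z_{a,r}\ge-L)\le\exp\big(-(\Delta_a\sqrt r-L)_+^2/2\big).
\]
In that case $\tau_a-1$ is stochastically dominated by
\[
(L+\sqrt{2E_a})^2/\Delta_a^2\le2su_a+4u_aE_a/\eps^2,
\]
where the $E_a$ are independent standard exponential variables. By independence, $\sum_a\tau_a$ is stochastically dominated by $K+2ks+4\eps^{-2}\sum_au_aE_a$. Since $b-K-2ks\ge b/2\ge4ks$, \eqref{eq:exp} gives
\begin{equation}\label{eq:tau}
\bP\Big(\sum_a\tau_a>b\Big)\le\bP\Big(\sum_au_aE_a>ks\eps^2\Big)\le2^ke^{-ks\eps^2/2}.
\end{equation}

\emph{Some arm with $\mu_a\ge\eps$ behaves well.} Say that such an arm \emph{fails} if $\tau_a<s$, or if $y_{a,r}<(1-1/Q)\eps$ for some $r\ge s$. The first event has probability at most $se^{-L^2/2}$ by a union bound. The second has probability at most $e^{-s\eps^2/(2Q^2)}$, by Ville's inequality for the supermartingale $\exp(\gamma r(\mu_a-y_{a,r})-r\gamma^2/2)$ with $\gamma=\eps/Q$. Failures of distinct arms depend on distinct stacks. Hence all $m_\eps$ arms fail with probability at most
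\begin{equation}\label{eq:fail}
(s+1)^{m_\eps}\exp\big(-m_\eps s\eps^2/(2Q^2)\big).
\end{equation}

Outside the events bounded in \eqref{eq:tau} and \eqref{eq:fail}, some arm that does not fail is nominated, with $s(a)\ge s$. For $r\ge s$ we have $\phi(r)\le Q^2+1+\log(n/s)\le\Phi_i$, so this arm is an $x$-witness. Add the two bounds, and use $m_\eps\le k$ and $n/B_i\le s\le n$.
\end{proof}

\subsection{From Epochs to All Times}

Let $t\ge Q^3$. An epoch that starts after $u$ rounds lasts at most $Q+u/Q\le t/Q^2+u/Q$ rounds. So the first epoch boundary at or after $t/Q$ is at most $t/Q+2t/Q^2$, and the last boundary at or before $t$ is at least $t-t/Q-t/Q^2$. Also, a recent epoch has size $n>t/Q^3$ and length $Qn\in(t/Q^2,t]$. Consequently:
\begin{equation}\label{eq:recent}
\begin{gathered}
\text{there are at most $Q^2$ recent epochs, their sizes satisfy $t/Q^3<n\le t-1$,}\\
\text{and their total length is at least $(1-3/Q)t$.}
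\end{gathered}
\end{equation}

\begin{lemma}\label{lem:epochs}
Let $m\ge1$, $t\ge Q^3$ and $0<x\le\eps/2$. If each recent epoch lacks an $x$-witness with probability at most $p$, then
\[
\perr{\LI}{t}\le Q^2p+2Q^2K\,t^{Q^2k_\eps}\exp\big(-(1-10/Q)\,tx^2/2\big).
\]
\end{lemma}

\begin{proof}
An error implies one of three events, which we bound using Lemma~\ref{lem:select} and \eqref{eq:recent}. The first is that some recent epoch has no witness, and has probability at most $Q^2p$. The second is that some recent epoch has a witness and accepts a bad arm, and has probability at most $Q^2Ke^{-tx^2/2}$. The third is that every recent epoch has a witness and accepts nothing. The epochs use independent stacks, so this has probability at most
\[
t^{Q^2k_\eps}\exp\big(-(1-7/Q)(1-3/Q)\,tx^2/2\big).\qedhere
\]
\end{proof}

We now combine Lemmas~\ref{lem:screen} and~\ref{lem:epochs}, using $(1-10/Q)(1-1/Q)^2\ge1-12/Q$. Whenever $m_\eps\ge1$, $i\le I$, $2^i\ge k_\eps$ and $t\ge16Q^3K/\pi_i$, we obtain
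\begin{equation}\label{eq:general}
\perr{\LI}{t}\le4Q^2K\,t^{Q^2k_\eps}e^{-t/C_{\eps,i}},\qquad
C_{\eps,i}:=\frac2{\eps^2}\max\Big\{\frac{Q^5B_i}{m_\eps},\ \frac{\Phi_i^2}{1-12/Q}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\eps^2=(1-1/Q)m/H_1$. At most $\eps^2H_1$ arms have a gap below $\eps$, so $m_\eps\ge m/Q$, and in particular $m_\eps\ge1$. Moreover $k_\eps\le m+\eps^2H_1\le2m$. Let $i=\lceil\log_2k_\eps\rceil\le I$. Then $2^i\le4m$, and
\[
1/\pi_i\le6\log_2^{3/2}(8m),\qquad B_i\le384\,m\log_2^{3/2}(8m).
\]
So \eqref{eq:general} applies in the stated range of $t$, and $C_{\eps,i}\le g(m)H_1/m$ with
\[
g(m):=\frac2{1-1/Q}\max\left\{384\,Q^6\log_2^{3/2}(8m),\ \frac{\big(\log m+\frac32\log\log_2(8m)+Q^2+7\big)^2}{1-12/Q}\right\}.
\]
As $m\to\infty$, the ratio $g(m)/\log^2m$ tends to $2/((1-1/Q)(1-12/Q))$, which is strictly less than $2Q/(Q-13)$. Therefore $c_Q:=\sup_{m\ge1}\big(g(m)-\frac{2Q}{Q-13}\log^2m\big)$ is finite.
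\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:recent}, outside an event of probability at most $Q^2\sum_ae^{-t\Delta_a^2/(2Q^3)}$, the mean $y_{a,n}$ has the sign of $\mu_a$ for every arm and every recent epoch. All accepted arms and reserves of recent epochs are then good. If $m=0$, there are none, and LIGAI recommends $\emptyset$. If $m\ge1$, the last recent epoch runs APGAI, because $n_t>K$. When that run is correct, the epoch has a reserve, so LIGAI recommends a good arm.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}\label{app:cor}

Theorem~\ref{thm:main}(b) gives the claim for $m=0$. Together with Theorem~\ref{thm:apgai}, it gives $C(\LI,\nu)\le2Q^3\Lambda$ for $m\ge1$. The second bound is \eqref{eq:general} with $\eps=\Dmax$ and $i=I$, since $B_I\le64K$. The fourth bound is \eqref{eq:general} with $i=\lceil\log_2k_\eps\rceil$.

For the third bound we repeat the argument of \cite{ABM}, allowing ties between means. Suppose that Successive Rejects returns an arm whose mean is not maximal, which requires $H_2>0$. Let $j$ be the number of active arms when the last maximal arm is removed. Some active non-maximal arm has rank $r\ge j$, and its empirical mean is at least that of the removed arm. A union bound over $j$ and these two arms bounds the probability by
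\[
K^3\exp\Big(-\frac{n-K}{4H_2\,\overline{\log}K}\Big).
\]
Otherwise a maximal arm $a$ is nominated with size $n$. Except with probability $e^{-n\Dmax^2/8}$, it has $y_{a,n}\ge\Dmax/2$, and it is then an $x$-witness for $x=\Dmax/(2Q^2)$. Lemma~\ref{lem:epochs} with $\eps=\Dmax$ gives the claim. \qed

\section{Analysis of APGAI: Proof of Theorem~\ref{thm:apgai}}\label{app:apgai}

\subsection{Upper Bound}

Fix $\lambda>\Lambda$. There is $\delta\in(0,w]$ such that $\sum_{b\notin\cW}h_b/(\lambda-h_b)\le w-\delta$. Suppose that APGAI errs at time $t\ge K$, with counts $(n_a)$. Let $\ell$ be the smallest value of the largest index over the times $K,\dots,t$. We show that each of the two cases below has probability at most a polynomial in $t$ times $e^{-t/(2\lambda)}$. Letting $\lambda\downarrow\Lambda$ then proves the upper bound.

\textbf{Case 1: $\ell\le0$.}
Put $l=\lfloor-\ell\rfloor$. Let $\cW'=\cW$ if $m\ge1$, and let $\cW'$ consist of the recommended arm if $m=0$. In both cases $\sum_{b\notin\cW'}h_b/(\lambda-h_b)\le w-\delta$, because for $m=0$ the arm in $\cW$ has the smallest $h_a$.

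Every $a\in\cW'$ satisfies $\mu_aS_{a,n_a}\le0$. This is immediate if $m=0$ or if $\emptyset$ is recommended. Otherwise the leader is bad, and it follows from Lemma~\ref{lem:level}(ii). By the definition of $\ell$, we also have $Z_{a,r}\le-l$ for some $1\le r\le n_a$. For fixed $l,r,n_a$, these two conditions imply
\[
U:=-\frac l{\sqrt r}S_{a,r}-\mu_aS_{a,n_a}\ge l^2 .
\]
Sub-Gaussianity gives
\[
\log\bE e^U\le\frac r2\Big(\frac{l^2}r-\mu_a^2\Big)-\frac{n_a-r}2\mu_a^2=\frac{l^2-n_a\mu_a^2}2 .
\]
Their joint probability is therefore at most $\exp(-l^2/2-n_a/(2\lambda))$.

Every $b\notin\cW'$ is bad, and Lemma~\ref{lem:level}(i) gives $Z_{b,n_b-1}\ge-l-1$. This is trivially true when $n_b=1$. For fixed $l,n_b$, it has probability at most $e^{-\rho^2/2}$, where $\rho=(\Delta_b\sqrt{n_b-1}-l-1)_+$. By the Cauchy--Schwarz inequality,
\[
n_b-1\le h_b(l+1+\rho)^2\le\lambda\Big(\frac{h_b}{\lambda-h_b}(l+1)^2+\rho^2\Big).
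\]
Multiplying over the independent arms, we obtain the bound
\[
\exp\Big(-\frac{t-K}{2\lambda}-\frac{wl^2-(w-\delta)(l+1)^2}2\Big).
\]
This is summable over $l\ge0$, and there are at most $Kt^{2K}$ choices for $\cW'$, the counts and the times $r$.

\textbf{Case 2: $\ell>0$.}
The leader is recommended, so it is bad. By Lemma~\ref{lem:level}, each bad arm has $n_b=1$ or $S_{b,n_b-1}>0$. For fixed $n_b$, this has probability at most $e^{-(n_b-1)/(2\lambda)}$. The same lemma shows that each good arm satisfies $Z_{a,n_a}\le Z_{a,r}$ for all $1\le r<n_a$.

To bound the probability of this last event, choose an integer $J$ with $\Dmin^{-2}(1+\sqrt{3/J})^2<\lambda$. Let $Y=J^{-1}\sum_{j=0}^{J-1}Z_{a,4^j}$. Its coefficient vector has squared norm $J^{-2}\sum_{j,j'}2^{-|j-j'|}\le3/J$. For $n_a>4^J$, the event implies $Z_{a,n_a}-Y\le0$. This linear form has mean at least $\Delta_a(\sqrt{n_a}-2^J)$ and coefficient norm at most $1+\sqrt{3/J}$. The probability is thus at most
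\[
\exp\Big(-\frac{\Delta_a^2(\sqrt{n_a}-2^J)^2}{2(1+\sqrt{3/J})^2}\Big)\le c\,e^{-n_a/(2\lambda)},
\]
with $c$ independent of $n_a$. Enlarging $c$ covers $n_a\le4^J$. It remains to multiply over the arms and sum over the at most $t^K$ count vectors. \qed

\subsection{Equality for Gaussian Instances}

If $C(\AP,\nu)<C'$, then the probability of an error at some time $\ge t$ is $O(e^{-t/C'})$ by a union bound. It is therefore enough to construct events that force a late error, such that the ratio of the time to minus the log-probability approaches $2\Lambda$.

Let $L\to\infty$. For an arm $a$ and a fixed $\alpha>0$, put $n=\lceil\alpha^2L^2\rceil$ and
\[
F_a(\alpha):=\{Z_{a,r}\ge-L\text{ for all }r\le n,\text{ and }Z_{a,n}<0\}.
\]
If the mean of the arm were $-\gamma/\alpha$ with $0<\gamma<1$, this event would have probability tending to one, by a union bound over $r$. Lemma~\ref{lem:change} then gives
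\begin{equation}\label{eq:path}
\bP(F_a(\alpha))\ge\exp\big(-(\alpha\mu_a+\gamma)^2L^2/2-o(L^2)\big).
\end{equation}
By continuity of the exponent, \eqref{eq:path} also holds for $\gamma\in\{0,1\}$. Let $G_a$ be the event that the first observation of arm $a$ lies in $[-L-1,-L)$. It has probability $e^{-L^2/2-o(L^2)}$.

\textbf{Case 1: $\Lambda=\Dmin^{-2}$.}
No arm outside $\cW$ has gap $\Dmin$, since the sum in \eqref{eq:Lambda} would diverge as $\lambda\downarrow\Lambda$. As $K\ge2$, this forces $m\ge1$, and some good arm $a$ has $h_a=\Lambda$. Impose $F_a(\alpha)$, and $G_b$ for all $b\ne a$. APGAI then pulls $a$ until it has $n\ge\alpha^2L^2$ observations, and at that time it wrongly recommends $\emptyset$. By \eqref{eq:path} with $\gamma=0$, the event has probability at least $\exp(-(\alpha^2/\Lambda+K-1)L^2/2-o(L^2))$. Letting $\alpha$ be large gives $C(\AP,\nu)\ge2\Lambda$.

\textbf{Case 2: $\Lambda>\Dmin^{-2}$.}
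The numbers $z_b:=h_b/(\Lambda-h_b)$, for $b\notin\cW$, sum to $w$ by continuity. Put $\alpha_b=(1+z_b)/\Delta_b$. Impose $F_b(\alpha_b)$ for $b\notin\cW$, and $G_a$ for $a\in\cW$. If $m=0$, require also that the next $\lceil L\rceil+2$ observations of the arm in $\cW$ are at least $1$, which costs a factor $e^{-O(L)}$. By \eqref{eq:path} with $\gamma=1$, the whole event has probability at least
\[
\exp\Big(-\Big(w+\sum_bz_b^2\Big)\frac{L^2}2-o(L^2)\Big).
\]

The arms outside $\cW$ are bad, so their indices tend to $-\infty$ if they are pulled indefinitely. Almost surely, an arm of $\cW$ therefore becomes the leader at some time. At the first such time all indices are below $-L$, so each $b\notin\cW$ has more than $\alpha_b^2L^2$ observations. Using $h_b(1+z_b)=\Lambda z_b$, this time is at least
\[
L^2\sum_bh_b(1+z_b)^2=L^2\Lambda\Big(w+\sum_bz_b^2\Big).
\]
If $m\ge1$, APGAI wrongly recommends $\emptyset$ at that time. If $m=0$, the index of the arm in $\cW$ now increases strictly with each pull until it is positive. That arm remains the leader and is then wrongly recommended. Comparing the last two displays gives $C(\AP,\nu)\ge2\Lambda$. \qed

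\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textit{Proof strategy.}
We run the algorithm on arms whose means decrease slowly with their number of pulls. This adapts the idea of \cite{GS}; non-stationary rewards were used for lower bounds earlier in \cite{Sim}. To each trajectory we attach a stationary instance on which the recommendation is wrong. We then check that this instance has $H_1\le H$ and that it explains the trajectory almost as well.

\textit{The family.}
Define
\[
q:=\lceil\log(m+1)\rceil,\qquad R:=\max\{1,\lfloor\log m-6\log q\rfloor\},\qquad\Gamma:=\frac m{R^2}+2q^3e^R,
\]
\[
\beta_m:=\frac2{(1+11/q)\Gamma},\qquad M_m:=(m+1)(qR)^m,\qquad x:=\sqrt{\Gamma/H}.
\]
As $m\to\infty$, we have $R\sim q\sim\log m$, and eventually $q^3e^R\le m/q^3$. Hence $\beta_m\sim2\log^2(m)/m$.

Let $\cF$ be the set of Gaussian instances with $H_1\le H$ that have the following form. The arms $a>m+1$ have mean $-x\sqrt K$. One of the first $m+1$ arms has mean $-x/q$, and the other $m$ have means in $\{x/q,2x/q,\dots,Rx\}$. Then $|\cF|\le M_m$.

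\textit{The auxiliary law.}
Under $\widetilde\bP$, the arms $a>m+1$ are as above. The $s$-th pull of any arm $a\le m+1$ has law $\mathcal N(f(s),1)$, where
\[
f(s):=x\min\Big\{R,\ \max\Big\{\frac1q,\ \log\frac T{qs}\Big\}\Big\}.
\]
Given a trajectory with final counts $(N_a)$, let $b$ be the recommended arm if it is among the first $m+1$, and let $b=1$ otherwise. Set $\mu_b=-x/q$. For every other $a\le m+1$, let $\mu_a$ be the average of $f(1),\dots,f(N_a)$ rounded up to a multiple of $x/q$, with $\mu_a=Rx$ if $N_a=0$. The recommendation is wrong on this instance.

\textit{The instance belongs to $\cF$.}
An arm $a\le m+1$ with $a\ne b$ and $N_a\le Te^{-R}/q$ has $\mu_a=Rx$. At most $qe^R$ arms have a larger count, and all gaps are at least $x/q$. Therefore
\[
x^2H_1\le\frac m{R^2}+(qe^R+1)q^2+1\le\Gamma,
\]
that is, $H_1\le H$.

\textit{The instance is close to the auxiliary law.}
Let $V:=\sum_{a\le m+1}\sum_{s\le N_a}(f(s)-\mu_a)^2$. Take $a\ne b$ with $N=N_a\ge1$, and let $c_1,\dots,c_N$ be as in Lemma~\ref{lem:contrast}. For $s<s'\le N$,
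\[
|f(s)-f(s')|\le x\log(s'/s)\le x\sum_{r=s}^{s'-1}\frac1r=x\,|c_s-c_{s'}| .
\]
A variance is half the mean squared difference over all pairs. So the variance of $f(1),\dots,f(N)$ is at most $x^2$ times that of $c_1,\dots,c_N$, hence at most $x^2$. With the rounding, arm $a$ contributes at most $N_ax^2(1+q^{-2})$ to $V$. By monotonicity of the integrand, arm $b$ contributes at most
\[
x^2\int_0^T\Big(\Big(\log\frac T{qs}\Big)_++\frac2q\Big)^2\,ds=x^2T\Big(\frac2q+\frac8{q^2}\Big)\le\frac{10x^2T}q .
\]
On every trajectory, therefore,
\[
V\le v:=(1+11/q)x^2T=\frac{2T}{\beta_mH}.
\]

\textit{Conclusion.}
There is a fixed $\nu\in\cF$ such that the event $\mathcal E$ that the attached instance equals $\nu$ has $\widetilde\bP(\mathcal E)\ge1/M_m$. On $\mathcal E$, the recommendation is wrong for $\nu$, and the squared differences between the conditional means under $\widetilde\bP$ and under $\nu$ sum to at most $v$. Lemma~\ref{lem:change} with $p=1/M_m$ gives the theorem. \qed

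\section{Technical Results}\label{app:tech}

The first lemma is a deterministic property of index policies, familiar from the prevailing-charge argument for Gittins indices \cite{Web}. Suppose that each arm has an index that changes only when that arm is pulled. Starting from some initial counts, the policy always pulls a \emph{leader}, that is, an arm with the largest index.

\begin{lemma}\label{lem:level}
Let $\ell$ be the smallest index of the leader up to and including the current time.
\textup{(i)} The index of each arm was at least $\ell$ at every count from its initial count up to, but excluding, its current count.
\textup{(ii)} Every arm other than the current leader has current index at most $\ell$.
\end{lemma}

\begin{proof}
Part (i) holds because an arm is pulled only as the leader. For (ii), consider the last time at which the index of the leader equals $\ell$. All indices are at most $\ell$ at that time. At each later time the largest index exceeds $\ell$. By induction, a single arm has been pulled since then, and it is still the leader. The other indices are unchanged.
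\end{proof}

The second lemma uses the classical Helmert contrasts.

\begin{lemma}\label{lem:contrast}
Let $X_1,X_2,\dots$ be i.i.d.\ and $1$-sub-Gaussian with any mean, and let $y_r$ be the average of $X_1,\dots,X_r$. For $1\le s<N$,
\begin{equation}\label{eq:parts}
W:=\sum_{r=s}^{N-1}r\,(y_r-y_{r+1})=s\,y_s+\sum_{r=s+1}^{N-1}y_r-(N-1)\,y_N ,
\end{equation}
and $\bP(W\ge x(N-s))\le e^{-x^2(N-s)/2}$ for all $x\ge0$. Moreover, for $N\ge1$, the numbers $c_j:=\sum_{r=j}^N1/r-1$, $1\le j\le N$, satisfy $\sum_jc_j=0$ and $\sum_jc_j^2\le N$.
\end{lemma}

\begin{proof}
The identity is a summation by parts. We have $r(y_r-y_{r+1})=\frac r{r+1}(y_r-X_{r+1})$. The coefficient vectors of these linear forms are pairwise orthogonal. Each has sum zero and squared norm $r/(r+1)$. So $W$ is centered and its coefficient vector has squared norm at most $N-s$, which gives the tail bound. For $s=1$ we have $W=\sum_{r=1}^Ny_r-Ny_N$, in which the coefficient of $X_j$ is $c_j$. The case $N=1$ is trivial.
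\end{proof}

The last lemma is a standard change of measure.

\begin{lemma}\label{lem:change}
Let $\bP$ and $\widetilde\bP$ be the laws of one finite sequential experiment in two environments. Suppose that observations are conditionally Gaussian with unit variance, and that the conditional mean of the $j$-th one under $\widetilde\bP$ exceeds that under $\bP$ by a predictable amount $d_j$. Let $v,p>0$. If $\widetilde\bP(\mathcal E)\ge p$ and $\sum_jd_j^2\le v$ on $\mathcal E$, then
\[
\bP(\mathcal E)\ge\exp\Big(-\big(\sqrt{v/2}+\sqrt{\log(2/p)}\big)^2\Big).
\]
\end{lemma}

\begin{proof}
We have $\log(d\widetilde\bP/d\bP)=M+\frac12\sum_jd_j^2$, where $M=\sum_jd_j\xi_j$ and the $\xi_j$ are the standard normal innovations under $\widetilde\bP$. For every $\gamma$, the variable $\exp(\gamma M-\frac{\gamma^2}2\sum_jd_j^2)$ has $\widetilde\bP$-mean one. With $y=\sqrt{2v\log(2/p)}$ and $\gamma=y/v$, Markov's inequality gives $\widetilde\bP(\mathcal E\cap\{M>y\})\le p/2$. Hence
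\[
\bP(\mathcal E)\ge e^{-v/2-y}\,\widetilde\bP(\mathcal E\cap\{M\le y\})\ge\frac p2\,e^{-v/2-y},
\]
which is the claimed bound.
\end{proof}

\end{document}
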